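# Stiffness in Place of Damping: Position Constrained Tracking Control of Lightly Damped Robotic Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desired model compensation controllers, with or without a barrier term, are normally analyzed under a lower bound on damping. It is shown that stiffness can replace this bound. A barrier spring with self-tuned stiffness is designed that uses no velocity measurement, no velocity estimate and no bound on the model. It applies to every smooth, fully actuated rigid manipulator with positive definite viscous friction, however small, and to every bounded desired trajectory with four bounded derivatives. From any initial velocity and any initial error inside the prescribed bounds, the error stays inside them and converges to zero. The torque is bounded and converges to the desired torque. The stiffness also stays bounded if the regressor represents the desired torque and satisfies a regularity condition weaker than persistent excitation. For large constant stiffness and exact feedforward, local exponential tracking is proved at any positive damping. An example shows that internal resonance can obstruct a semi-global version.

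## I. Introduction

Desired model compensation evaluates the robot model along the desired trajectory, so the regressor can be computed in advance. The price is a gain condition. The derivative of the error energy contains the sign-indefinite term $\dot e^TC(q,\dot q_d)\dot e$, and the classical analyses [1]–[3] dominate it with a sufficiently large damping gain. Designs such as [4] avoid this condition by evaluating the model online with measured velocities. Gul, Zergeroglu, Tatlicioglu and Kilinc [5] combined desired model compensation with barrier Lyapunov functions [6]. Their error-dependent stiffness enforces a prescribed bound on each joint error, but their theorem also needs a large damping gain and known bounds on the model.

Velocity-free designs commonly rebuild the damping from positions. A filter does so in the global, unconstrained result [7] and in the semi-global, constrained result [8]. Among recent prescribed performance designs, [9] uses an input filter and requires a constant input matrix. The differentiator of [10] and the artificial delay of [11] allow a configuration-dependent inertia, but each has a parameter that must be small relative to the plant, and each restricts the initial velocity. Adaptive proportional feedback has been studied for perturbed linear systems of relative degree two [12]. For set points, [13] allows an arbitrarily small derivative gain with one joint, and shows that PID control with scalar gains can fail globally with two or more.

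This work asks whether the barrier stiffness of [5] can do the job with no injected damping. Three results are proved for smooth, fully actuated rigid models.

1. Any positive definite viscous friction suffices. One controller, tuned without information on the robot, gives constrained asymptotic tracking with bounded torque from every admissible initial state (Theorem 1).
2. With exact feedforward and any positive damping, a large constant stiffness gives local exponential tracking. Under a nonresonance condition, the allowed initial velocity error grows without bound with the stiffness (Theorem 2).
3. Without nonresonance, that growth can fail to be uniform over a bounded family of trajectories (Theorem 3).

I am not aware of an earlier global tracking theorem for general manipulators that neither injects damping nor bounds the friction from below. Two hypotheses are stronger than in [5]. The desired trajectory needs four bounded derivatives in Theorem 1, and boundedness of the gains, unlike that of the torque, needs condition (4) below.

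The main step is to replace the energy by the total action of the vibration modes. Motion along the trajectory can pump energy into these modes, but on average it does not pump action. Adiabatic invariance of the action and Birkhoff normal forms are classical [14], [15]. Here they are used to build a strict Lyapunov function, and a tuning law is designed that drives the state into the region where this function applies. Splitting the proof according to whether a monotone gain is bounded follows [16], and the leakage in the update law is a variant of that in [17].

## II. Robot Model and Properties

The manipulator has $n$ joints and is described by

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F_d\dot q=\tau .\tag{1}$$

The maps $M$ and $G$ are smooth, $C$ is formed from the Christoffel symbols of $M$, and $F_d$ is constant, symmetric and positive semidefinite. The symbol $|\cdot|$ denotes the Euclidean norm and the induced matrix norm.

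**Property 1.** $M(q)$ is symmetric and positive definite. Hence $M$, $M^{-1}$, $G$ and each of their derivatives are bounded on bounded sets. These bounds need not be known.

**Property 2.** $C(q,v)$ is linear in $v$, and

$$C(q,v)w=C(q,w)v,\qquad \dot M=C(q,\dot q)+C^T(q,\dot q),\qquad C^T(q,v)v=\tfrac12\partial_q\big(v^TM(q)v\big).$$

**Property 3.** For a rigid manipulator, the desired torque

$$\tau_d\triangleq M(q_d)\ddot q_d+C(q_d,\dot q_d)\dot q_d+G(q_d)+F_d\dot q_d$$

can be written in terms of a known regressor and an unknown constant vector as

$$\tau_d=Y_d(t)\theta .\tag{2}$$

Identity (2) is used only to prove that the gains are bounded. Elsewhere, $Y_d$ may be any bounded $C^2$ matrix function with two bounded derivatives, including $Y_d=0$.

## III. Control Problem and Error System Development

Unless stated otherwise, $q_d$ is of class $C^4$ and is bounded together with its first four derivatives. Let $e\triangleq q_d-q$. Given $\Delta_i>0$, the objective is to obtain $e\to0$ with bounded torque while

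$$e(t)\in\mathcal B\triangleq\{e:|e_i|<\Delta_i,\ i=1,\dots,n\}\qquad\text{for all }t\ge0 .\tag{3}$$

The regressor is called *regular* if there are $c,T_0>0$ such that, for all large $t$ and all constant vectors $\vartheta$,

$$\sum_{j=0}^2|Y_d^{(j)}(t)\vartheta|^2\le c\int_{t-T_0}^t|Y_d(t')\vartheta|^2\,dt' .\tag{4}$$

This condition requires no excitation. It holds for periodic regressors and for those generated by a bounded solution of an analytic system (Remark 1).

Substituting $\dot q=\dot q_d-\dot e$ into (1) and using Property 2 gives the open loop error system

$$\frac{d}{dt}\big(M(q)\dot e\big)=-C^T(q,\dot e)\dot e-(F_d+S)\dot e+h+\tau_d-\tau ,\tag{5}$$

where

$$S\triangleq C(q,\dot q_d)-C^T(q,\dot q_d),\qquad h\triangleq M(q)\ddot q_d+C(q,\dot q_d)\dot q_d+G(q)+F_d\dot q_d-\tau_d .$$

For $e\in\mathcal B$, the matrix $S$ is bounded and skew-symmetric, and $|h|\le c|e|$ for a constant $c$.

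## IV. Control Design

Let $K_e(e)$ be either of the gain matrices of [5],

$$K_e=\operatorname{diag}\Big\{\frac{k_i}{\Delta_i^2-e_i^2}\Big\},\quad k_i>0,\qquad\text{or}\qquad K_e=\operatorname{diag}\Big\{1+\tan^2\frac{\pi e_i^2}{2\Delta_i^2}\Big\}.$$

The potentials $U_i(e_i)\triangleq\int_0^{e_i}K_{e,i}(x)x\,dx$ tend to infinity as $|e_i|\to\Delta_i$. Since $K_{e,i}$ increases with $|e_i|$,

$$K_{e,i}(0)e_i^2\le2U_i\le e_iU_i' .\tag{6}$$

The torque is designed as

$$\tau=Y_d\hat\theta+\omega^2\Lambda K_e(e)e+K_v\dot e ,\qquad \omega=\exp\rho,\qquad \Lambda=\operatorname{diag}\{1,\rho,\dots,\rho^{n-1}\}.\tag{7}$$

The constant symmetric matrix $K_v\ge0$ is optional. The only requirement on damping, assumed throughout, is

$$D\triangleq F_d+K_v>0 .\tag{8}$$

If $F_d>0$, as in [5], one takes $K_v=0$ and only positions are measured.

With $y\triangleq e^T\Lambda e$, the stiffness is tuned by

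$$\dot\rho=\mu,\qquad \dot\mu=-\mu+\ln\big(1+\omega^{3/4}y\big),\qquad \rho(0)\ge1,\quad \mu(0)\ge0 .\tag{9}$$

Thus $\mu\ge0$, and the spring never softens. The weights in $\Lambda$ separate the natural frequencies as it stiffens. The parameter estimate is updated by

$$\dot{\hat\theta}=\Gamma(Y_d^Te-s),\qquad s\triangleq\hat\theta-\Pi_\rho\hat\theta ,\tag{10}$$

where $\Gamma=\Gamma^T>0$ is arbitrary and $\Pi_\rho$ is the Euclidean projection onto the ball of radius $\rho$ about the origin. The map $(\hat\theta,\rho)\mapsto s$ is Lipschitz.

To write the closed loop, define

$$p\triangleq\frac{M(q)\dot e}{\omega},\qquad z\triangleq(e,p),\qquad u\triangleq\tau_d-Y_d\hat\theta ,$$

$$T\triangleq\tfrac12p^TM^{-1}(q_d-e)p,\qquad U\triangleq\sum_i\rho^{i-1}U_i(e_i),\qquad H\triangleq T+U .$$

Substituting (7) into (5) and using the last identity of Property 2 yields

$$\dot z=f(t,z)+\Big(0,\frac{h+u}{\omega}\Big),\qquad f\triangleq\omega\big(\partial_pH,-\partial_eH\big)-\big(0,(D+S+\mu M)M^{-1}p\big).\tag{11}$$

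## V. Stability Analysis

**Theorem 1.** Consider (1) under (7)–(10), with $q_d$ and $Y_d$ as in Sections II and III. Let $e(0)\in\mathcal B$, and let $\dot q(0)$ and $\hat\theta(0)$ be arbitrary.

(i) The solution exists for all $t\ge0$ and satisfies (3).

(ii) As $t\to\infty$, $e\to0$, $\dot e\to0$ and $\tau-\tau_d\to0$. In particular, $q$, $\dot q$, $\ddot q$ and $\tau$ are bounded.

(iii) If (2) and (4) hold, then $\rho$, $\mu$ and $\hat\theta$ are also bounded, and $\omega^2\Lambda$ has a finite limit.

Below, $c$ denotes a positive constant and $L$ denotes a bound of the form $c\rho^N$. The numbers $c$ and $N$ may change from line to line and may depend on the robot and the initial state, but not on time. If $\rho\to\infty$, then $L\omega^{-a}\to0$ for every $a>0$.

As long as the solution exists, $e\in\mathcal B$, so the logarithm in (9) is at most $c\rho$. Also, $\hat\theta^T\Gamma^{-1}\hat\theta$ decreases whenever $|\hat\theta|>\rho+\sup|Y_d^Te|$. Since $\rho$ is nondecreasing,

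$$\mu+|\dot\mu|+|\hat\theta|+|\dot{\hat\theta}|+|u|+|\dot u|\le c\rho .\tag{12}$$

### A. An action based Lyapunov function

Put $M_d\triangleq M(q_d)$ and $K_0\triangleq\Lambda K_e(0)$. Fix $d>0$ such that $D\ge dM_d$ for all $t$. Let $\lambda_1\le\dots\le\lambda_n$ be the square roots of the eigenvalues of $M_d^{-1}K_0$. They are called *nonresonant* if, for some $\delta_0>0$,

$$|\lambda_i+\lambda_j-\lambda_m|\ge\delta_0,\qquad |\lambda_i+\lambda_j+\lambda_l-\lambda_m|\ge\delta_0\tag{13}$$

at all times considered and for all indices, with repetitions allowed. The total action is

$$J\triangleq\tfrac12\big(e^TZe+p^TZ^{-1}p\big),\qquad Z\triangleq M_d^{1/2}\big(M_d^{-1/2}K_0M_d^{-1/2}\big)^{1/2}M_d^{1/2}.$$

It satisfies $|z|^2/L\le J\le L|z|^2$.

**Lemma 1.** Under (13), there are homogeneous polynomials $Q,J_3,J_4$ in $z$, of degrees $2,3,4$, whose coefficients and their time derivatives are bounded by $L$, such that $W\triangleq J+Q/\omega+J_3+J_4$ satisfies

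$$\partial_tW+\nabla W\cdot f\le-(d+\mu)J+L\big(\omega^{-1}+|z|+\omega|z|^3\big)|z|^2\tag{14}$$

in a fixed neighborhood of $z=0$. Without (13), the same holds for $W\triangleq J+Q/\omega$, with $\omega|z|$ in place of $\omega|z|^3$.

*Proof.* For symmetric $A>0$, the equation $AX+XA=Y$ has a unique solution, and $|X|\le|A^{-1}||Y|/2$. The solution is symmetric or skew-symmetric whenever $Y$ is. Apply this to the derivatives of $A^{1/2}A^{1/2}=A$ and use (12). It follows that all matrix square roots in this proof, their inverses and their first two time derivatives are bounded by $L$.

Let $\{a,b\}\triangleq\partial_ea\cdot\partial_pb-\partial_pa\cdot\partial_eb$, and let $H_k$ be the Taylor term of degree $k$ of $H$ at $z=0$. The coordinates $\xi=Z^{1/2}e$, $\eta=Z^{-1/2}p$ preserve this bracket. Since $ZM_d^{-1}Z=K_0$,

$$J=\tfrac12(|\xi|^2+|\eta|^2),\qquad H_2=\tfrac12(\xi^T\Omega\xi+\eta^T\Omega\eta),\qquad \Omega\triangleq Z^{1/2}M_d^{-1}Z^{1/2}.$$

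The eigenvalues of $\Omega$ are the $\lambda_j$, and $\{J,H_2\}=0$.

*The quadratic correction.* Write $\operatorname{sym}A=(A+A^T)/2$. With $S$ evaluated at $e=0$, define

$$R=\Omega^{1/2},\qquad B=Z^{-1/2}\dot ZZ^{-1/2},\qquad E=Z^{-1/2}(D+S+\mu M_d)Z^{-1/2},$$

$$P=\operatorname{sym}(E\Omega),\qquad P_0=R(\operatorname{sym}E)R .$$

Since $\operatorname{sym}E\ge(d+\mu)\Omega^{-1}$, we have $P_0\ge(d+\mu)I$. The quadratic part of $\partial_tJ+\nabla J\cdot f$ is

$$\tfrac12\xi^TB\xi-\tfrac12\eta^TB\eta-\eta^TP\eta .\tag{15}$$

Define a symmetric matrix $X_s$ and a skew-symmetric matrix $X_a$ by

$$\Omega X_s+X_s\Omega=P+B,\qquad RX_a+X_aR=\tfrac12(RE^T-ER).$$

Taking the commutator of $R$ with the second equation gives $\Omega X_a-X_a\Omega=P-P_0$. No gap between eigenvalues is needed for this.

Set $X=X_s+X_a$ and $Q=\xi^TX\eta$. Then

$$\{Q,H_2\}=\eta^T\Omega X\eta-\xi^TX\Omega\xi=\tfrac12\eta^T(2P+B-P_0)\eta-\tfrac12\xi^T(B+P_0)\xi .$$

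The sum of this expression and (15) is

$$-\tfrac12(\xi^TP_0\xi+\eta^TP_0\eta)\le-(d+\mu)J .$$

For $W=J+Q/\omega$, the term $\omega\{J,H\}$ is $O(L\omega|z|^3)$, and every other remaining term is $O(L|z|^2/\omega+L|z|^3)$. This proves the last assertion.

*The cubic and quartic corrections.* On homogeneous polynomials in $(\xi,\eta)$ of degree 3 or 4, let

$$\mathcal La=\{a,H_2\},\qquad \mathcal Na=\{a,J\}.$$

At a fixed time, diagonalize $\Omega$ orthogonally and put $w=\xi+\mathrm i\eta$. The monomial $w^\alpha\bar w^\beta$ is an eigenvector of $\mathcal N$ and $\mathcal L$, with respective eigenvalues

$$-\mathrm i\sum_j(\alpha_j-\beta_j),\qquad -\mathrm i\sum_j(\alpha_j-\beta_j)\lambda_j .$$

If the first is nonzero, the second is bounded away from zero, by (13) and $\lambda_1\ge1/c$. Hence $\mathcal L$ has a uniformly bounded inverse on the range of $\mathcal N$. This range contains all cubics and does not depend on time. The time derivative of the inverse is $-\mathcal L^{-1}\dot{\mathcal L}\mathcal L^{-1}$, which is bounded by $L$.

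Let $\mathcal Da\triangleq\{\mathcal L^{-1}H_3,a\}$, so that $\mathcal DH_2=H_3$. Define

$$J_3=\mathcal DJ,\qquad J_4=\tfrac12\mathcal DJ_3+\mathcal L^{-1}\mathcal N\big(H_4-\tfrac12\mathcal DH_3\big).$$

By the Jacobi identity, $\mathcal D$ is a derivation of the bracket. Applying it once and twice to $\{J,H_2\}=0$ gives

$$\{J_3,H_2\}+\{J,H_3\}=0,\qquad \{\mathcal DJ_3,H_2\}+2\{J_3,H_3\}+\{J,\mathcal DH_3\}=0 .$$

The second identity and the definition of $J_4$ imply

$$\{J_4,H_2\}+\{J_3,H_3\}+\{J,H_4\}=0 .$$

Therefore $\{J+J_3+J_4,H\}=O(L|z|^5)$. The other contributions of $J_3$ and $J_4$ to (14) are $O(L|z|^3)$. ∎

### B. Proof of Theorem 1

**Step 1: existence and the constraint.** By (6), $|z|^2+y\le cH$. By (12), $|\partial_tH|\le cH$, because $0\le\partial_tU\le(n-1)(\mu/\rho)U$. Hence (11) gives

$$|\dot H+2\mu T|\le cH+c\,\frac{\rho}{\omega}\sqrt H .\tag{16}$$

Thus $\dot H\le c(1+H)$, while $\dot\rho\le c\rho$. On each bounded time interval, all states are bounded and $e$ stays in a compact subset of $\mathcal B$. This proves (i).

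Two further estimates will be used. For a smooth vector field $g(e)$ with $|g|\le|e|$, (11) and (12) give

$$\Big|\frac{d}{dt}(g\cdot p)-\omega\{g\cdot p,H\}\Big|\le c\rho|e|\big(\sqrt H+\omega^{-1}\big),\tag{17}$$

where

$$\{g\cdot p,H\}=p^T\frac{\partial g}{\partial e}M^{-1}p-g\cdot\partial_eT-g\cdot\partial_eU .$$

Fix $g=\varphi(e)e$, where the smooth function $0\le\varphi\le1$ has compact support in $\mathcal B$ and equals one near zero. Then

$$\Big|\frac{\partial g}{\partial e}-I\Big|\le c|e|,\qquad |\partial_eT|\le cT,\qquad 0\le g\cdot\partial_eU\le cy .$$

The bracket is therefore at least $2T-c|e|T-cy\ge T-cy(1+T)$. Moreover $U\le cy(1+U)$, since $U\le cy$ near zero and $y\ge1/c$ elsewhere. Consequently,

$$\{g\cdot p,H\}\ge H-cy(1+H),\qquad |\{g\cdot p,H\}|\le cH .\tag{18}$$

**Step 2: the case of bounded $\rho$.** Here $\mu$ is bounded and integrable. Integrating (9) shows that $y$ is integrable. Let $V=H-a\,g\cdot p+a_0$. By (16)–(18), for a sufficiently large constant $a$,

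$$\dot V\le-(1+H)+c+cy(1+H).$$

Since $|g\cdot p|\le c\sqrt H$, a large $a_0$ makes $V$ comparable to $1+H$. Thus $\dot V\le-V/c+c+cyV$, and Gronwall's inequality shows that $V$ is bounded.

It follows that $e$ stays in a compact subset of $\mathcal B$ and that $\dot e$ and $\ddot e$ are bounded. Differentiating (1) and (7) shows that $e^{(3)}$ is bounded as well. Since $e\in\mathcal L_2$, Barbalat's lemma gives successively $e\to0$, $\dot e\to0$ and $\ddot e\to0$. By (1), $\tau-\tau_d\to0$. This proves (ii) in this case.

For the rest of the proof, suppose that $\rho\to\infty$. All inequalities are asserted for sufficiently large $t$.

**Step 3: there are arbitrarily large times at which $H\le\omega^{-7/10}$.** Suppose instead that $H>\omega^{-7/10}$ eventually. Then $\rho/\omega\le\sqrt H$. The right sides of (16) and (17) are therefore at most $cH$ and $c\rho H$, respectively.

Define

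$$\Psi=\frac{g\cdot p}{\omega H},\qquad \bar y=\min\{1,\omega^{7/10}y\}.$$

Then $|\Psi|\le c/\omega$, and the two inequalities in (18) give

$$\dot\Psi=\frac{\{g\cdot p,H\}}{H}+O(\rho/\omega)\ge\tfrac12-c\bar y .$$

Hence $\int_t^{t+1}\bar y\ge1/c$. By concavity,

$$\ln(1+\omega^{3/4}y)\ge\bar y\ln(1+\omega^{1/20})\ge\bar y\rho/20 .$$

Equation (9) now gives $\mu(t+1)\ge\rho(t)/c$, so $\mu\to\infty$.

For $0<a\le1/2$, let $V_a=H+a\mu\,e\cdot p/\omega$, which equals $(1+o(1))H$. By (6), there is a constant $c_1$ with

$$\{e\cdot p,H\}\le(2+c_1|e|)T-2U .$$

Using (12), (16), and (17) with $e$ in place of $g$, we obtain

$$\dot V_a\le-\mu\big[(2-2a-ac_1|e|)T+2aU\big]+cH .$$

For small $a$, the square bracket is at least $2aH$. Since $\mu\to\infty$, it follows that $\dot V_a\le-a\mu V_a$, so $H\to0$ and $e\to0$.

Now take $a=1/2$. The square bracket is at least $(1-o(1))H$, so $\dot V_{1/2}\le-\frac9{10}\mu V_{1/2}$. As $\mu=\dot\omega/\omega$, this gives $H\le c\,\omega^{-9/10}$, a contradiction.

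**Step 4: convergence.** The min–max principle gives $\rho^{j-1}/c\le\lambda_j^2\le c\rho^{j-1}$. Thus $\lambda_{j+1}\ge4\lambda_j$ eventually. Each expression in (13) is then at least $\lambda_1\ge1/c$, and Lemma 1 applies.

To remove the forcing $u$, define

$$e^*=\frac{K_0^{-1}u}{\omega^2},\qquad p^*=\frac{M_d\dot e^*}{\omega},\qquad z^*=(e^*,p^*),\qquad \zeta=z-z^*,$$

and let $\sigma=|u|+|\dot u|+|\ddot u|$. The derivative $\ddot u$ exists almost everywhere, because $s$ is Lipschitz. From (10),

$$|\dot{\hat\theta}|\le c(|e|+|s|),\qquad |\ddot{\hat\theta}|\le c(|e|+|\dot e|+|s|+\mu).\tag{19}$$

The definitions, (12) and (19) give

$$\begin{gathered}|z^*|\le\frac{L\min\{1,\sigma\}}{\omega^2},\qquad |p^*|+|\dot p^*|\le\frac{L\sigma}{\omega^3},\\ |\dot e|\le c\,\omega|\zeta|+\frac{L\min\{1,\sigma\}}{\omega^2},\qquad \sigma\le L(1+\omega|\zeta|).\end{gathered}\tag{20}$$

By (11), $\dot\zeta=f(t,\zeta)+\chi$, where

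$$\chi=\big[f(t,\zeta+z^*)-f(t,\zeta)-\omega(M_d^{-1}p^*,-K_0e^*)\big]+\big(0,\,h/\omega-\dot p^*\big).$$

For small $\zeta$, the Hamiltonian part of the square bracket is at most $L\omega|z^*|(|\zeta|+|z^*|)$. Its remaining part is at most $L(|p^*|+|e^*||\zeta|)$. Therefore

$$|\chi|\le L\big(|\zeta|/\omega+\sigma/\omega^3\big).$$

From now on, write $W=W(t,\zeta)$. Consider the region

$$|\zeta|^2\le\omega^{-17/25}.\tag{21}$$

In this region, $\omega|\zeta|^3\le\omega^{-1/50}$, $W=(1+o(1))J$ and $|\nabla W|\le L|\zeta|$. Lemma 1 and Young's inequality give

$$\dot W\le-\tfrac9{10}(d+\mu)W+L\sigma^2/\omega^6 .\tag{22}$$

By the last bound in (20), for each fixed $a\ge0$,

$$\frac{d}{dt}(\omega^aW)\le-\big[\tfrac78(d+\mu)-a\mu\big]\omega^aW+L\omega^{a-6}.\tag{23}$$

This inequality is used with three values of $a$.

First take $a=7/10$, and start at a sufficiently late time $t_1$ supplied by Step 3. At that time (21) holds strictly and $\omega^{7/10}W\le L$. Since $L$ is nondecreasing in time, (23) preserves a bound of this form, with constants independent of $t_1$. Thus

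$$|\zeta|^2\le L\omega^{-7/10}<\omega^{-17/25}$$

as long as (21) holds. So (21) holds for all $t\ge t_1$.

Next take $a=4/5$. Then (23) gives $\omega^{4/5}W\to0$. Hence $\omega^{3/4}y\le L\omega^{3/4}(W+\omega^{-4})\to0$, and (9) gives $\mu\to0$.

Finally take $a=5$. Since $\mu\to0$ and $d>0$, (23) gives $\omega^5W\to0$. Thus $|\zeta|\le L\omega^{-5/2}$ and $|z|\le L\omega^{-2}$, so $e\to0$ and $\dot e\to0$. Moreover,

$$\tau-\tau_d=\omega^2\partial_eU-u+K_v\dot e=\omega^2K_0(e-e^*)+O(L\omega^2|e|^2)+K_v\dot e\to0 .$$

This completes the proof of (ii).

**Step 5: boundedness of the gains.** Assume (2) and (4). By (12), it suffices to contradict $\rho\to\infty$.

Put $\tilde\theta=\theta-\hat\theta$, so that $u=Y_d\tilde\theta$. Eventually $|\theta|\le\rho$, and the projection then gives $\tilde\theta\cdot s\le-|s|^2$. Also,

$$u\cdot e=\frac{u^TK_0^{-1}u}{\omega^2}+u\cdot(e-e^*)\ge\frac{|u|^2}{L\omega^2}-L\omega^2|\zeta|^2\ge\omega^{-5/2}|u|^2-\omega^{5/2}W .$$

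Define

$$V=\tfrac12\tilde\theta^T\Gamma^{-1}\tilde\theta+\frac4d\,\omega^{5/2}W,\qquad \Phi=\omega^{-5/2}|u|^2+|s|^2+\omega^{5/2}W .$$

From (10), (22) and $\mu\to0$,

$$\dot V\le-\Phi+\sigma^2/\omega^3 .\tag{24}$$

Since $|e|^2\le L(W+|u|^2/\omega^4)$,

$$|e|^2\le\omega^{3/4}y\le\Phi .\tag{25}$$

Consequently, (19) and (20) give

$$|\dot{\tilde\theta}|^2\le c\Phi,\qquad |\ddot{\tilde\theta}|^2\le c(\Phi+\mu^2)+L\sigma^2/\omega^4 .$$

Differentiating $u=Y_d\tilde\theta$ twice and absorbing the term $L\sigma^2/\omega^4$ yields

$$\sigma^2\le c\sum_{j=0}^2|Y_d^{(j)}\tilde\theta|^2+c\Phi+c\mu^2 .$$

Apply (4) with $\vartheta=\tilde\theta(t)$, and write $Y_d(t')\tilde\theta(t)=u(t')+Y_d(t')(\tilde\theta(t)-\tilde\theta(t'))$. The sum above is then at most

$$c\int_{t-T_0}^t\big(|u|^2+|\dot{\tilde\theta}|^2\big)\le c\,\omega(t)^{5/2}\int_{t-T_0}^t\Phi .$$

Hence (24) becomes

$$\dot V\le-\Phi+c\,\omega^{-1/2}\Big(\Phi+\int_{t-T_0}^t\Phi\Big)+c\mu\,\omega^{-3}.$$

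The last term is integrable, because $\mu=\dot\omega/\omega$. Integrate from a time after which $c(1+T_0)\omega^{-1/2}\le1/2$. Since $V\ge0$, this shows that $\Phi$ is integrable. By (25) and (9), $\mu$ is integrable, which contradicts $\rho\to\infty$. This proves (iii). ∎

**Remark 1.** Condition (4) holds in each of the following cases.

(a) *$Y_d$ is persistently exciting.* The integral is then at least $|\vartheta|^2/c$.

(b) *$Y_d$ is eventually periodic or constant.* Take $T_0$ to be a period. Both sides of (4) depend only on $\vartheta$ modulo the subspace on which $Y_d\vartheta$ eventually vanishes. On the quotient, the integral is a fixed positive definite form.

(c) *$Y_d=Y(w(t))$ with $\dot w=F(w)$, where $Y$ and $F$ are real analytic and $w$ stays in a compact subset of their domain.* At each point, the rows of the successive Lie derivatives of $Y$ generate an increasing chain of modules over the Noetherian ring of analytic germs. The chain stabilizes. By compactness, there is $N\ge3$ such that every $v=Y_d\vartheta$ satisfies

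$$|v^{(N)}|\le c\,m,\qquad m\triangleq\sum_{j<N}|v^{(j)}| .$$

Thus $m$ changes by a bounded factor on unit intervals. For $T_0\le1$, the Taylor polynomial of $v$ at $t$ of degree $N-1$ has root mean square at least $T_0^{N-1}m(t)/c$ on $[t-T_0,t]$. The remainder is at most $cT_0^Nm(t)$. A small $T_0$ gives (4).

**Remark 2.** Parts (i) and (ii) allow $Y_d=0$, in which case the controller uses no model. The stiffness must then diverge unless $\tau_d\to0$. The role of desired model compensation is to keep it finite.

### C. Constant stiffness

Consider now exact feedforward with a constant $\omega$,

$$\tau=\tau_d+\omega^2K_e(e)e+K_v\dot e ,\tag{26}$$

and put $\nu\triangleq\omega|e|+|\dot e|$. Here $K_0=K_e(0)$. The matrix $K_e$ may also be constant, diagonal and positive definite, in which case (26) is ordinary PD control with feedforward.

**Theorem 2.** Assume (8), and let $q_d\in C^2$ be bounded together with its first two derivatives. For each $0<\beta<d/2$, there are $c,\delta,\omega_0>0$ such that, for all $\omega\ge\omega_0$, every solution of (1), (26) with $\nu(0)\le\delta$ satisfies (3) and

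$$\nu(t)\le c\,\nu(0)\exp(-\beta t).$$

If (13) holds for all $t\ge0$, the initial condition can be relaxed to $\nu(0)\le\delta\omega^{2/3}$. The constants depend on $q_d$ only through the stated bounds, $d$ and, in the second case, $\delta_0$.

*Proof.* Equation (11) holds with $\Lambda=I$, $\mu=0$ and $u=0$. The proof of Lemma 1 uses only two derivatives of $q_d$, and $L$ is now a constant independent of $\omega$. The term $h/\omega$ contributes at most $c|z|^2/\omega$ to $\dot W$.

Hence there is $\delta_1>0$ such that, for large $\omega$, the function $W$ is comparable to $|z|^2$ and satisfies $\dot W\le-2\beta W$ on $\{\omega|z|\le\delta_1\}$. Under (13), the same is true on $\{\omega|z|^3\le\delta_1\}$. In both regions, $e\in\mathcal B$ for large $\omega$. Since $\nu$ is comparable to $\omega|z|$, a small $\delta$ places the initial state in a sublevel set of $W$ inside the respective region. The estimate follows by integration. ∎

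The next result shows that nonresonance cannot simply be deleted from the second assertion. It also explains the weights $\Lambda$ in (7).

**Theorem 3.** There are a model (1) with $n=2$ and $F_d>0$, and constants $c,\omega_0$, with the following property for (26) with $K_v=0$ and $K_e(0)=I$. For each $\omega\ge\omega_0$, there is a desired trajectory, bounded by $c$ together with its first four derivatives, and a solution such that

$$1/c\le\nu(t)\le c\qquad\text{for all }t\ge0 .$$

The trajectory may depend on $\omega$. The model has a smooth periodic inertia matrix, and no realization as a serial arm is claimed.

*Proof.* Take $G=0$, $F_d=bI$ and $M^{-1}=\operatorname{diag}\{\lambda_1^2,\lambda_2^2\}$, with

$$\lambda_1=\exp(\sin q_2),\qquad \lambda_2=\exp(\sin q_1).$$

In this proof the frequencies are labeled by joint and evaluated at $q_d=(w,-w)$. Let $w_0=\arcsin(\frac12\ln2)$. The ratio $\lambda_2/\lambda_1$ increases strictly from $1/2$ to $2$ as $w$ goes from $-w_0$ to $w_0$.

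The trajectory alternates between transfers and pauses at $\pm w_0$. A transfer of duration $\ell$ has the form $w=\pm w_0\psi((t-t_0)/\ell)$. The fixed function $\psi:[0,1]\to[-1,1]$ is smooth, strictly increasing, onto, odd about $1/2$ and flat at both ends.

Define

$$a_j=\frac{\omega}{\sqrt2}\big(\lambda_j^{-1/2}e_j+\mathrm i\lambda_j^{1/2}p_j\big),\qquad \mathcal I=|a_1|^2+|a_2|^2 .$$

Then $\mathcal I$ is comparable to $\nu^2$. For bounded $a$, (11) expresses $\dot a_j+\mathrm i\omega\lambda_ja_j$ as a sum of linear and quadratic terms in $(a,\bar a)$, with coefficients independent of $\omega$, plus $O(1/\omega)$.

On each stage, let $A_j=a_j\exp(\mathrm i\omega\int\lambda_j)$, integrating from the start of the stage. Each monomial acquires a factor $\exp(\mathrm i\omega\int k\cdot\lambda)$ with $k\in\mathbb Z^2$, and $k\ne0$ for quadratic monomials. If $k\cdot\lambda$ vanishes at most once, the primitive of the resulting coefficient tends uniformly to zero as $\omega\to\infty$, by the Riemann–Lebesgue lemma. Integration by parts and Gronwall's inequality show that deleting such terms changes the solution by $o(1)$. This is uniform for bounded initial data, bounded pauses and $\ell$ in a compact subset of $(0,\infty)$.

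During a transfer, only $\dot A_j=-\frac b2\lambda_j^2A_j$ remains. By the symmetry of $\psi$, both $|A_j|^2$ are multiplied by the same factor $\exp(-bc_2\ell)$, where $c_2>0$.

During a pause at $w_0$, we have $\lambda_2=2\lambda_1$. The term $-\lambda_1^2\cos(w_0)\,e_2p_1^2$ of $H_3$ is then resonant. The limiting system is, for some $\kappa>0$,

$$\dot A_1=-2\mathrm i\kappa\bar A_1A_2-\tfrac b2\lambda_1^2A_1,\qquad \dot A_2=-\mathrm i\kappa A_1^2-\tfrac b2\lambda_2^2A_2 .\tag{27}$$

Start (27) with

$$|A_1|^2=\tfrac13,\qquad |A_2|^2=\tfrac23,\qquad \arg(A_2\bar A_1^2)=\tfrac\pi2 .\tag{28}$$

For $b=0$, the moduli $r_j=|A_j|$ satisfy $\dot r_1=2\kappa r_1r_2$ and $\dot r_2=-\kappa r_1^2$ while $r_2>0$. Thus $r_1^2+2r_2^2=5/3$. The solution crosses $r_1^2=2r_2^2$ transversally in finite time, with $\mathcal I=5/4$. Fix $b>0$ so small that this crossing persists with $\mathcal I\in(6/5,13/10)$.

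Suppose that $w=-w_0$, $|a_2|^2=2|a_1|^2$ and $\mathcal I\in[6/5,13/10]$. Choose $\ell$ so that $\mathcal I\exp(-bc_2\ell)=1$. The transfer advances $\arg(a_2\bar a_1^2)$ by

$$\omega\int(2\lambda_1-\lambda_2)\,dt+o(1)=c_3\omega\ell+o(1),\qquad c_3>0 .$$

Changing $\ell$ by at most $2\pi/(c_3\omega)$ therefore makes (28) hold up to $o(1)$ on arrival.

For large $\omega$, the actual solution then reaches $|a_1|^2=2|a_2|^2$ with $\mathcal I\in[6/5,13/10]$ after a bounded pause. End the pause at that moment. This is the starting situation with the joints exchanged, and the limiting systems are symmetric under that exchange. The construction can thus be repeated indefinitely with one threshold $\omega_0$.

The transfer durations stay in a compact subset of $(0,\infty)$, so the derivatives of $q_d$ are bounded independently of $\omega$. Throughout, $\mathcal I$ is bounded above and away from zero. ∎

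## VI. Conclusions

For smooth, fully actuated rigid manipulators and sufficiently smooth bounded trajectories, constrained asymptotic tracking needs no damping beyond an arbitrarily small positive definite viscous friction. A barrier spring that stiffens at different rates in different joints achieves it from every admissible initial state, with bounded torque. Desired model compensation keeps the stiffness finite when the regressor is exact and regular.

The analysis assumes exact measurements and ideal actuators. The final stiffness and the peak torque depend on the robot and the initial state, and they may be very large. Robustness to noise, delay and saturation is not claimed. Whether condition (4) can be removed from Theorem 1(iii) remains open.
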